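# Distributionally robust insurance with non-concave distortions: approximation, joint mixability and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the incentive-compatible insurance contract that minimizes the worst-case distortion risk measure of a bounded loss over a $p$-Wasserstein ball, under the expected-value premium principle. The distortion need not be concave, so the minimax equality may fail. For every distortion and every $p\ge1$, one explicit linear program, of size polynomial in $1/\eta$, yields a contract whose worst-case risk is within a factor $1+O(\eta)$ of the optimum. The exact problem, in contrast, contains a basic problem of dependence uncertainty. Let $p>1$, let the loading be positive, and let the distortion be continuous with a continuous positive second derivative just below 1, as is Prelec's inverse-S function. For any finitely many distributions with bounded supports, we construct a benchmark, shared with the insurer, and a radius at which a stop-loss contract is optimal if and only if these distributions are jointly mixable. For integer $p$, a rational loading and an efficiently computable distortion, it is NP-hard to approximate an optimal indemnity to within a fixed fraction of the maximal loss. When $p=1$ and beliefs may differ, both results hold for all smooth non-concave distortions, with the same computability requirements for the second.

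**Keywords:** Optimal insurance, Wasserstein distance, non-concave distortion, joint mixability, approximation scheme.

**JEL code:** C61, D81, G22.

## 1 Introduction

The buyer of insurance exchanges a premium for an indemnity that depends on her loss. Suppose that this decision maker (DM) knows the loss distribution and minimizes a distortion risk measure. She then insures a layer of the loss when its price is below her distorted probability of reaching it (Assa, 2015; Zhuang et al., 2016). This rule needs no concavity. It applies to Value-at-Risk (VaR), Range VaR and GlueVaR, and to the inverse-S probability weighting observed in experiments (Tversky and Kahneman, 1992; Prelec, 1998).

The theory is less complete when the loss distribution is ambiguous. Asimit et al. (2017) consider finitely many candidate distributions, and Liu and Mao (2022) fix two moments. For Wasserstein balls, Birghila and Pflug (2019) and Birghila et al. (2023) compute contracts numerically, and Cai et al. (2024) treat stop-loss and limited losses. The closest work is Boonen and Jiang (2025). For concave distortions, they exchange the infimum over contracts with the supremum over distributions. They then write the Wasserstein distance in terms of survival functions and find the worst case layer by layer. Jiang et al. (2026) study Bregman–Wasserstein balls for concave distortions and for VaR. Boonen and Jiang (2025) leave general non-concave distortions as an open problem.

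More is known about the worst-case risk of the loss itself or of a linear portfolio (Bernard et al., 2024; Pesenti et al., 2025). In particular, Liu et al. (2026) solve that problem over Wasserstein balls for general distortions. Their objective is linear in the quantile function. In insurance, the retained loss is a nonlinear function of the loss and is itself the decision variable. With a non-concave distortion, the objective is in general concave in neither the quantile function nor the survival function.

This paper treats the original inf-sup problem, whether or not the infimum and supremum can be exchanged. It makes three contributions.

First, we solve the problem to any prescribed relative accuracy in risk, for every distortion, every benchmark and pricing distribution on a bounded interval, and every $p\ge1$ (Theorem 3.1). The contract comes from a single linear program of polynomial size. The guarantee holds against the entire ball and relative to all incentive-compatible contracts.

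Second, we show that the exact problem contains joint mixability, that is, the question of whether given marginal distributions admit a coupling with constant sum (Theorem 3.2). Joint mixability belongs to the theory of risk aggregation under dependence uncertainty (Wang et al., 2013; Wang and Wang, 2016). Here it appears in a model with one loss. For $p>1$, this happens for each fixed distortion satisfying Assumption 3.1, even when both parties use the same reference distribution. That assumption covers Prelec's inverse-S functions at every positive loading.

Third, under the same assumption and mild computability conditions, we prove that the optimal indemnity is NP-hard to approximate to within a fixed fraction of the maximal loss (Theorem 3.3). Unless P = NP, there is therefore no efficiently computable formula for it, although contracts with nearly optimal risk can be found efficiently.

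Section 2 formulates the problem and Section 3 states the results. Section 4 specializes them to Prelec's distortion, and Section 5 concludes. The proofs are in Appendix B. Appendix C gives the versions of Theorems 3.2 and 3.3 for $p=1$, in which the two parties' distributions may differ.

## 2 Distortion risk measures and problem formulation

We write $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$. The words "increasing" and "decreasing" are used in the weak sense. Integrals without limits are over $[0,M]$.

### 2.1 Distortion risk measures

A *distortion* is an increasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The risk of a bounded variable $Y\ge0$ under a probability measure $P$ is
$$\rho_g^P(Y)=\int_0^\infty g(P(Y>y))\,dy .$$

The loss $X$ takes values in $[0,M]$. Its possible survival functions form the set $\mathcal S$ of decreasing right-continuous functions $S:[0,M)\to[0,1]$, extended by zero on $[M,\infty)$. We write $S_P$ for the survival function under $P$, and put $q_S(t)=\inf\{x\ge0:S(x)\le t\}$.

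### 2.2 Problem formulation

An indemnity $I$ is *incentive compatible* if $I(0)=0$ and both $I(x)$ and $x-I(x)$ are increasing. The set $\mathcal I$ of such indemnities consists of the functions
$$I(x)=\int_0^x(1-a(u))\,du,$$
where the *marginal retention* $a$ is measurable with values in $[0,1]$.

The insurer charges $\pi(I)=\kappa\,\mathbb E^{\mathbb Q}[I(X)]$, where $\kappa=1+\theta$ and $\theta\ge0$ is the loading. Thus $h(x)=\kappa S_{\mathbb Q}(x)$ is the price of the layer at $x$. A change of variables gives
$$\rho_g^P\big(X-I(X)+\pi(I)\big)=L(a,S_P),\qquad L(a,S):=\int\big\{a\,g(S)+(1-a)h\big\}\,dx .$$

The DM has a benchmark $\mathbb B$, and we put $z=q_{S_{\mathbb B}}$. For $p\in[1,\infty)$, the $p$-Wasserstein distance from the benchmark satisfies $W_p^p(S,S_{\mathbb B})=\int_0^1|q_S-z|^p\,dt$.

**Problem 1.** *Given $\epsilon>0$, find*
$$V=\inf_{I\in\mathcal I}\ \sup_{P:\,W_p^p(S_P,S_{\mathbb B})\le\epsilon}\rho_g^P\big(X-I(X)+\pi(I)\big)$$
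*and an indemnity that attains it.*

We denote the inner supremum by $J(a)$. The following lemma is a one-sided form of the survival-function representation of Boonen and Jiang (2025). Define
$$C(S)=\int_0^1(q_S-z)_+^p\,dt,\qquad c(x,t)=\int_0^t p\,(x-z(u))^{p-1}\mathbb 1_{\{z(u)<x\}}\,du,$$
and let $\mathcal S_\epsilon=\{S\in\mathcal S:C(S)\le\epsilon\}$. We call $C(S)$ the *cost* of $S$.

**Lemma 2.1.** *For every $S\in\mathcal S$,*
$$C(S)=\int c(x,S(x))\,dx=W_p^p(S\vee S_{\mathbb B},S_{\mathbb B}).$$
*Moreover, $J(a)=\sup_{S\in\mathcal S_\epsilon}L(a,S)$, and this supremum may be restricted to $S\ge S_{\mathbb B}$.*

## 3 The optimal indemnity function and the random worst case

### 3.1 The random worst case

A *random scenario* is a random element $\mathbf S$ of $\mathcal S_\epsilon$, where $\mathcal S_\epsilon$ carries the $L^1$ metric. The cost constraint must hold for each realization. We put $y_{\mathbf S}(x)=\mathbb E[g(\mathbf S(x))]$. The usual passage to mixed strategies gives the following result.

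**Proposition 3.1.** *Let $g$ be right-continuous. Then Problem 1 has a solution, and*
$$V=\max_{\mathbf S}\int y_{\mathbf S}\wedge h\ dx. \tag{3.1}$$
*There is a maximizer $\mathbf S^*\ge S_{\mathbb B}$. A marginal retention $a$ is optimal if and only if*

1. *$a=1$ a.e. on $\{y_{\mathbf S^*}<h\}$ and $a=0$ a.e. on $\{y_{\mathbf S^*}>h\}$;*
2. *$L(a,\mathbf S^*)=J(a)$ almost surely.*

The function $c(x,\cdot)$ is convex. If $g$ is concave, Jensen's inequality therefore allows $\mathbf S$ to be replaced by its mean, and (3.1) becomes the deterministic problem solved by Boonen and Jiang (2025). Without concavity, that problem can understate $V$ by any factor.

**Example 3.1.** Let $p=\epsilon=1$ and let $\mathbb B$ be concentrated at zero, so that $C(S)=\int S\,dx$. Put $m_k=n^{2k}$ for $0\le k\le n$, and $M=m_n$. Let $g(t)$ be the largest of $0,1/m_n,\dots,1/m_0$ that does not exceed $t$. Let $h=1/(nm_k)$ on $[m_{k-1},m_k)$, and $h=1/(nm_1)$ on $[0,1)$.

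Choosing $m_k^{-1}\mathbb 1_{[0,m_k)}$ with probability $1/n$ for each $k\ge1$ gives $y_{\mathbf S}\ge h$. Hence $V\ge1-n^{-2}$.

Now fix $S\in\mathcal S_\epsilon$. On the set where $g(S)=1/m_k$ we have $h\le S/n$, except possibly when $k\ge1$ and $x<m_{k-1}$. Each exceptional part contributes at most $n^{-2}$ to $\int g(S)\wedge h\,dx$. This integral is therefore at most $2/n$.

### 3.2 A linear program for every distortion

If $\mathbb E^{\mathbb Q}[X]=0$, full insurance is free and optimal. Otherwise fix $\eta\in(0,1]$ and put
$$r=1+\eta,\qquad V_0=\Big(1\wedge\frac{\epsilon}{M^p}\Big)\mathbb E^{\mathbb Q}[X],\qquad \Lambda=\log\frac{12\kappa M}{\eta V_0},\qquad \nu=\frac{\eta\epsilon}{4M^p}.$$
Let $N$ be the least integer with $r^{1-N}\le e^{-\Lambda}$. Define geometric grids by $x_0=y_0=0$ and
$$y_j=r^{j-N},\qquad x_j=My_j,\qquad \Delta_j=x_j-x_{j-1},\qquad 1\le j\le N.$$
Choose probability levels $0=t_0\le t_1\le\dots\le t_N\le1$ such that, for $k\ge1$,
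$$g(t_k)\ge y_k,\qquad g(t)\le ry_k\ \text{ whenever }0\le t<t_k-\nu . \tag{3.2}$$
One choice is $t_k=(\inf\{t:g(t)\ge y_k\}+\nu)\wedge1$. Finally, divide the budget $\epsilon$ into $Z=\lceil4N/\eta\rceil$ units, and set
$$b_{jk}=\Big\lceil\frac Z\epsilon\int_{x_{j-1}}^{x_j}c(x,t_k)\,dx\Big\rceil .$$

The linear program has variables $a_j\in[0,1]$ and $\phi_j(k,b)\in\mathbb R$, indexed by integers $1\le j\le N$, $0\le k\le N$ and $0\le b\le Z$. With $\phi_{N+1}=0$, it reads
$$\begin{aligned}
V_\eta=\min\ \ &\phi_1(N,Z)+\sum_{j=1}^N\Delta_j(1-a_j)h(x_j)\\
\text{s.t. }\ &\phi_j(k,b)\ge\phi_j(k-1,b)&&\text{if }k\ge1,\\
&\phi_j(k,b)\ge\Delta_ja_jy_k+\phi_{j+1}(k,b-b_{jk})&&\text{if }b\ge b_{jk}.
\end{aligned}\tag{3.3}$$

**Theorem 3.1.** *Let $g$ be any distortion, let $p\ge1$, and let $\mathbb B,\mathbb Q$ be any distributions on $[0,M]$ with $\mathbb E^{\mathbb Q}[X]>0$. Program (3.3) has $O(\Lambda^3\eta^{-4})$ variables and constraints. Given an optimal solution, define*
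$$\hat a(x)=a_j\qquad\text{for }x\in[r^2x_{j-1},r^2x_j)\cap[0,M].$$
*Then*
$$V_\eta\le V\le J(\hat a)\le r^4V_\eta+\eta V_0\le(1+16\eta)V .$$
*An optimal dual solution yields a random scenario with finitely many values and $\int y_{\mathbf S}\wedge h\,dx\ge V_\eta$.*

Rounding a knapsack-type dynamic program and writing it as a linear program are classical devices (Ibarra and Kim, 1975; Martin et al., 1990). The step specific to our problem is the dilation of the contract by $r^2$. It protects against losses between grid points, and it creates the slack needed to round transport costs without changing the radius. As a result, no continuity of $g$, $S_{\mathbb B}$ or $S_{\mathbb Q}$ is required.

Call $g$ *efficiently computable* if, for rational $t$, the value $g(t)$ can be found to within $2^{-k}$ in time polynomial in $k$ and the encoding length of $t$.

**Corollary 3.1.** *Fix an integer $p\ge1$ and an efficiently computable $g$. For rational data with finitely supported $\mathbb B$ and $\mathbb Q$, an indemnity with worst-case risk at most $(1+\eta)V$ can be computed in time polynomial in the input length and $1/\eta$.*

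### 3.3 Joint mixability

We now turn to exact solutions.

**Assumption 3.1.** *We have $p>1$ and $\theta>0$, the distortion $g$ is right-continuous, and*

1. *$g$ is twice continuously differentiable with $g''>0$ on some non-empty open subinterval of $(1/(1+\theta),1)$;*
2. *$\inf_{t<1}(1-g(t))/(1-t)>0$.*

If $g''$ is continuous and positive on some interval $(\bar t,1)$, both conditions hold for every $\theta>0$.

**Definition 3.1.** *Distributions $F_1,\dots,F_n$ are jointly mixable if there are random variables $\xi_i\sim F_i$ whose sum is almost surely constant. The vector $(\xi_1,\dots,\xi_n)$ is then called a joint mix.*

**Theorem 3.2.** *Fix $g,p,\theta$ satisfying Assumption 3.1. For any distributions $F_1,\dots,F_n$ with bounded supports, there are explicit numbers $0<d<M$ and $\epsilon>0$, and a distribution $\mathbb B=\mathbb Q$ on $[0,M]$, such that*
$$I(x)=(x-d)_+\ \text{ solves Problem 1}\quad\Longleftrightarrow\quad F_1,\dots,F_n\ \text{ are jointly mixable}.$$
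*In that case, the laws of the maximizers $\mathbf S\ge S_{\mathbb B}$ of (3.1) correspond one-to-one to the laws of the joint mixes.*

The mechanism is as follows. Within the probability band occupied by an atom of the benchmark, transport cost is linear in the survival probability. If $g$ is strictly convex on that band, the cheapest way to reach a given average distorted probability is to randomize between the band's endpoints. We arrange for this to happen in $n$ separate layers. The prices then determine the distribution of the cost incurred in each layer, and $\epsilon$ is chosen equal to the mean total cost. Since every realization must stay in the ball, the total cost must be constant.

### 3.4 The complexity of the optimal indemnity

Deciding mixability of discrete marginals is known to be hard (Haus, 2015). A quantitative version of the construction above shows that even the approximate shape of the optimal contract is hard to find.

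**Theorem 3.3.** *Fix $g,p,\theta$ satisfying Assumption 3.1, with $p$ an integer, $\theta$ rational and $g$ efficiently computable. There is a constant $c_*>0$ with the following property. Given integers $d<M$, a rational $\epsilon>0$ and a distribution $\mathbb B=\mathbb Q$ on $\{0,1,\dots,M\}$ with rational probabilities, it is NP-hard to distinguish between these cases:*

- *(a) $(x-d)_+$ is the only solution of Problem 1;*
- *(b) every solution satisfies $I(M)\le M-d-c_*M$.*

*Hence, unless P = NP, no polynomial-time algorithm approximates an optimal indemnity uniformly to within $c_*M/3$. Nor can $V$ then be computed to within $2^{-k}$ in time polynomial in $k$ and the input length.*

The reduction is from the partition problem, and the gap in risk that it guarantees is exponentially small. The theorem is therefore consistent with Corollary 3.1. It also shows that the dependence on $1/\eta$ there cannot in general be improved to a polynomial in $\log(1/\eta)$, unless P = NP.

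## 4 A concrete example when $g$ is Prelec's distortion

Let $g(t)=\exp(-(-\log t)^\alpha)$ with $0<\alpha<1$. Writing $u=-\log t$, we have
$$\frac{d}{du}\log g'(e^{-u})=1-\alpha u^{\alpha-1}-\frac{1-\alpha}{u}<0\qquad\text{for }0<u<1 .$$
Thus $g''>0$ on $(1/e,1)$, and Assumption 3.1 holds for all $p>1$ and $\theta>0$. For rational $\alpha$, the function $g$ is efficiently computable. Corollary 3.1 and Theorem 3.3 then both apply to the 2-Wasserstein distance at any rational positive loading.

Theorem 3.2 also turns known mixability criteria into exact statements about insurance. Wang and Wang (2016) show that the uniform distributions on $[0,\ell_1],\dots,[0,\ell_n]$, with $\ell_i>0$, are jointly mixable if and only if
$$2\max_i\ell_i\le\sum_{i=1}^n\ell_i. \tag{4.1}$$

**Corollary 4.1.** *Let $g$ be Prelec's distortion, $p>1$ and $\theta>0$. In the instance that Theorem 3.2 associates with these uniform distributions, $(x-d)_+$ is optimal if and only if (4.1) holds. When (4.1) holds, replacing the Wasserstein ball by any finite subset strictly lowers the value of Problem 1.*

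In these instances, no finite list of stress scenarios certifies the optimality of the stop-loss contract. For a continuous concave distortion, a single scenario always certifies the optimal value.

## 5 Concluding remarks and future research

For every distortion, a Wasserstein-robust contract with nearly optimal risk is given by one linear program. Under Assumption 3.1, or the assumptions of Appendix C, exact optimality is at least as difficult to characterize as joint mixability. Under the stated computability conditions, the optimal indemnity is also NP-hard to approximate.

Our lower bounds need an interval on which the distortion is strictly convex. Piecewise linear distortions, such as those of Range VaR and GlueVaR, are covered by Theorem 3.1, but we do not determine the complexity of their exact solution. We have also not tried to optimize the size of program (3.3).

## A Minimax theorem

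**Theorem A.1** (Fan, 1953). *Let $\mathcal X$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a non-empty convex set. Suppose $f:\mathcal X\times\mathcal Y\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal X}\sup_{\mathcal Y}f=\sup_{\mathcal Y}\min_{\mathcal X}f$.*

## B Proofs of the main results

### Proof of Lemma 2.1

We have $(q-z)_+^p=\int_0^qp(x-z)^{p-1}\mathbb 1_{\{z<x\}}dx$, and $x<q_S(t)$ if and only if $t<S(x)$. Fubini's theorem gives the first formula. The second follows from $q_{S\vee S_{\mathbb B}}=q_S\vee z$.

The ball is contained in $\mathcal S_\epsilon$. Conversely, if $S\in\mathcal S_\epsilon$, then $S\vee S_{\mathbb B}$ lies in the ball and $L(a,S\vee S_{\mathbb B})\ge L(a,S)$. □

### Proof of Proposition 3.1

By Helly's theorem, $\mathcal S$ is compact in $L^1$. By Lemma 2.1, $C$ is Lipschitz with constant $pM^{p-1}$, so $\mathcal S_\epsilon$ is compact. The set of probability measures on $\mathcal S_\epsilon$ is therefore weakly compact. The map $(S,x)\mapsto S(x)$ is Borel, being the limit of the continuous maps $n\int_x^{x+1/n}S$.

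Convergence in $\mathcal S$ implies convergence almost everywhere, and $g$ is upper semicontinuous. By Fatou's lemma, $L(a,\cdot)$ is upper semicontinuous. It follows that
$$\mathbb E L(a,\mathbf S)=\int\{ay_{\mathbf S}+(1-a)h\}\,dx$$
is affine and upper semicontinuous in the law of $\mathbf S$. It is also affine and weak\*-continuous in $a$, which ranges over a weak\*-compact convex set.

Its supremum over laws is $J(a)$, and its minimum over $a$ is $\int y_{\mathbf S}\wedge h\,dx$. The latter is upper semicontinuous in the law, so it attains its maximum. Theorem A.1 gives (3.1) and an optimal $a$. Replacing a maximizer $\mathbf S$ by $\mathbf S\vee S_{\mathbb B}$ preserves optimality.

Finally,
$$J(a)\ge\mathbb EL(a,\mathbf S^*)\ge\int y_{\mathbf S^*}\wedge h\,dx=V.$$
The first inequality is an equality exactly under condition 2, and the second exactly under condition 1. □

### Proof of Theorem 3.1

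Since $N=O(\Lambda/\eta)$, the program has size $O(N^2Z)=O(\Lambda^3\eta^{-4})$.

Put $\delta=\epsilon^{1/p}\wedge M$. The function $\mathbb 1_{[0,\delta)}$ belongs to $\mathcal S_\epsilon$, so
$$V\ge\int_0^\delta h\wedge1\,dx\ge\frac\delta M\,\mathbb E^{\mathbb Q}[X]\ge V_0 .$$

**Step 1. The finite game.** Call a sequence $N\ge k_1\ge\dots\ge k_N\ge0$ *admissible* if $\sum_jb_{jk_j}\le Z$. Consider the acyclic graph with two kinds of arcs:

- $(j,k,b)\to(j,k-1,b)$, of length zero;
- $(j,k,b)\to(j+1,k,b-b_{jk})$, of length $\Delta_ja_jy_k$.

Since $b_{j0}=0$, every node reaches stage $N+1$. Paths from $(1,N,Z)$ to that stage correspond to admissible sequences. By backward induction, for fixed $(a_j)$ the least feasible $\phi$ is the longest-path function. Hence
$$V_\eta=\min_{(a_j)}\ \max_{(k_j)\text{ admissible}}\ \sum_j\Delta_j\{a_jy_{k_j}+(1-a_j)h(x_j)\}. \tag{B.1}$$

**Step 2. The lower bound.** For an admissible sequence, let $S=t_{k_j}$ on $[x_{j-1},x_j)$. Then $C(S)\le(\epsilon/Z)\sum_jb_{jk_j}\le\epsilon$. On the $j$th cell, $g(S)\ge y_{k_j}$ and $h\ge h(x_j)$. Given any marginal retention $a$, let $a_j$ be its average on that cell. Then $L(a,S)$ is at least the sum in (B.1). Thus $V\ge V_\eta$.

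The dual of (3.3) maximizes $\sum_j\Delta_j(Y_j\wedge h(x_j))$ over unit flows in the graph, where $Y_j$ is the flow average of $y_k$ over the arcs leaving stage $j$. Decompose an optimal flow into paths, and choose the corresponding step functions $S$ with the path weights as probabilities. This is the asserted random scenario.

**Step 3. Rounding an arbitrary scenario.** Fix $S\in\mathcal S_\epsilon$ and put $\tilde S(x)=S(rx)$. Since $q_{\tilde S}=q_S/r$ and $z\ge0$,
$$C(\tilde S)\le r^{-p}C(S)\le(1-\eta/2)\epsilon .$$
Let $k_j$ be the largest $k\ge1$ with $ry_k<g(S(rx_j))$, and let $k_j=0$ if there is none. This sequence is decreasing, and $k_j<N$. By maximality,
$$g(S(rx_j))\le ry_{k_j+1}\le r^2y_{k_j}+ry_1 . \tag{B.2}$$
By (3.2), $t_{k_j}\le S(rx_j)+\nu\le\tilde S(x)+\nu$ for $x\in[x_{j-1},x_j)$. The slope of $c(x,\cdot)$ lies between $0$ and $px^{p-1}$, so
$$\sum_j\int_{x_{j-1}}^{x_j}c(x,t_{k_j})\,dx\le C(\tilde S)+\nu M^p\le(1-\eta/4)\epsilon .$$
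Therefore $\sum_jb_{jk_j}\le(1-\eta/4)Z+N\le Z$, and the sequence is admissible.

**Step 4. The upper bound.** For $j\ge2$, the $j$th dilated cell is $[rx_j,r^2x_j)$. It has length $r^2\Delta_j$, and on it $g(S)\le g(S(rx_j))$ and $h\le h(x_j)$. The first dilated cell contributes at most $\kappa r^2x_1$ to $L(\hat a,S)$. By (B.1) and (B.2),
$$L(\hat a,S)\le r^4V_\eta+(\kappa r^2+r^3)My_1\le r^4V_\eta+12\kappa My_1\le r^4V_\eta+\eta V_0 .$$
Take the supremum over $S$, and use $r^4\le1+15\eta$ together with $V_\eta\le V$ and $V_0\le V$. □

### Proof of Corollary 3.1

To find $t_k$, bisect $[0,1]$ while maintaining $g\le ry_k$ at the left endpoint and $g\ge y_k$ at the right endpoint. Evaluating $g$ at the midpoint to within $\eta y_k/2$ certifies one of these inequalities. Stop when the length is at most $\nu$, and take the right endpoint. Replacing $t_k$ by $\min_{l\ge k}t_l$ makes the levels increasing and preserves (3.2).

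The integral defining $b_{jk}$ equals $\int_0^{t_k}\{(x_j-z)_+^p-(x_{j-1}-z)_+^p\}\,dt$, a finite sum of rational numbers. Thus (3.3) is a rational linear program that can be constructed and solved in polynomial time. Apply Theorem 3.1 with $\eta/16$. □

### The construction for Theorems 3.2 and 3.3

Fix an interval $T=[\tau_0-\varrho,\tau_0]$, with $\varrho>0$ and rational endpoints, inside the open interval of Assumption 3.1. On that open interval, $g'$ is non-negative and strictly increasing, hence positive. Since $g$ is also bounded and increasing on $[0,1]$, there is an integer $G\ge2$ such that
$$\frac1G\le\frac{g(t)-g(\tau)}{t-\tau}\le G,\qquad \frac1G\le g''(\tau)\le G\qquad(\tau\in T,\ t\in[0,1]\setminus\{\tau\}). \tag{B.3}$$
Enlarge $G$ so that $1-g(t)\ge(1-t)/G$ for all $t$. Choose integers $H\ge2$ and $\Gamma$ with
$$H^{p-1}\ge2G^2,\qquad \Gamma\ge(2H+3)^{p-1}\vee H(2H+3).$$
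These constants depend only on $g,p,\theta$.

Given $n$ and weights $w_1,\dots,w_n\in[1,2]$, put
$$D=Hn,\qquad A=H(D+1),\qquad d=A+D+1,\qquad M=d+n,$$
$$\chi=1-\Big(\frac{D+1}{D+2}\Big)^{p-1},\qquad \sigma=\frac{\varrho}{2n}\wedge\frac{\chi}{4nG^2},\qquad \tau_i=\tau_{i-1}-\sigma w_i .$$
All the levels $\tau_i$ lie in $T$. The $i$th *layer* is $E_i=[e_i,e_i+1)$, where $e_i=A+D+i$. Let
$$\gamma_i=\frac{g(\tau_{i-1})-g(\tau_i)}{\sigma w_i}\in[1/G,G].$$

Let $h:[d,M)\to[0,g(\tau_0)]$ be any decreasing right-continuous function. Define $\mathbb B=\mathbb Q$ by
$$S_{\mathbb B}=\begin{cases}\tau_0&\text{on }[0,A+1),\\ \tau_i&\text{on }[A+i,A+i+1),\quad 1\le i<n,\\ \tau_n&\text{on }[A+n,d),\\ h/\kappa&\text{on }[d,M).\end{cases}$$
This is a survival function because $h/\kappa<1/\kappa<\tau_n$. The price $\kappa S_{\mathbb Q}$ extends $h$ to $[0,M)$.

Let $S_0=1$ on $[0,d)$ and $S_0=\tau_i$ on $E_i$. Put $k(s)=p(D+s)^{p-1}$ for $s\in[0,1]$, and $k_0=k(0)$. Define
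$$\mu=\frac{k_0\sigma}{4G^2},\qquad
\lambda(x)=\begin{cases}2G\Gamma k_0,&x<d,\\ k(x-e_i)/\gamma_i,&x\in E_i,\\ 0,&\text{otherwise}.\end{cases}$$
Here the layers fill $[d,M)$. We allow for points of $[d,M)$ outside the layers so that the same proofs apply in Appendix C.

For $x\in E_i$, let $\operatorname{dist}_x(t)$ be the distance from $t$ to $\{\tau_i,\tau_{i-1}\}$. For other $x$, let it be $|t-S_0(x)|$. Put $\Xi(S)=\int\operatorname{dist}_x(S(x))\,dx$.

**Lemma B.1.** *The construction has the following properties.*

1. *We have $M\le\Gamma n$, $h>1$ on $[0,d)$ and $h<1$ on $[d,M)$. Also $k_0\le k\le\Gamma k_0$, and $C$ is $\Gamma k_0$-Lipschitz in $L^1$.*
2. *Replace $S_0$ on each $E_i$ by a decreasing right-continuous function with values in $[\tau_i,\tau_{i-1}]$. The result is a survival function $S\ge S_{\mathbb B}$, and*
$$C(S)=C(S_0)+\sum_i\int_0^1k(s)\big(S(e_i+s)-\tau_i\big)\,ds .$$
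3. *Every $S\in\mathcal S$ with $S\ge S_{\mathbb B}$ satisfies*
$$C(S)-C(S_0)\ge\int\lambda\,\big(g(S)-g(S_0)\big)\,dx+\mu\,\Xi(S). \tag{B.4}$$

*Proof.* Part 1 follows from $M\le(2H+3)D$, $\kappa\tau_n>1$, $g(\tau_0)<1$ and $pM^{p-1}\le\Gamma k_0$.

The benchmark satisfies $z=0$ on $[\tau_0,1]$, $z=A+i$ on $[\tau_i,\tau_{i-1})$, and $z\ge d$ on $[0,\tau_n)$. At $x=e_i+s$, the slope of $c(x,\cdot)$ on $(\tau_i,\tau_{i-1})$ is therefore $k(s)$. This gives part 2.

For part 3, fix $x$ and put $\Phi(t)=c(x,t)-\lambda(x)g(t)$. It suffices to prove
$$\Phi(t)-\Phi(S_0(x))\ge\mu\operatorname{dist}_x(t),\qquad t\in[0,1]. \tag{B.5}$$
If $x<d$, then $\Phi(t)-\Phi(1)\ge(2\Gamma k_0-\Gamma k_0)(1-t)\ge\mu(1-t)$.

Now let $x=e_i+s$, and write $k=k(s)$. The choice of $\lambda$ gives $\Phi(\tau_i)=\Phi(\tau_{i-1})$.

*Case 1: $t\in[\tau_i,\tau_{i-1}]$.* The difference $\Phi(t)-\Phi(\tau_i)$ is $\lambda(x)$ times the gap between the chord of $g$ and $g$. By (B.3), it is at least
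$$\frac kG\cdot\frac{(t-\tau_i)(\tau_{i-1}-t)}{2G}\ge\frac{k\sigma}{4G^2}\operatorname{dist}_x(t).$$

*Case 2: the rest of $[\tau_n,\tau_0]$.* On $[\tau_n,\tau_0]$ we have $|g'/\gamma_i-1|\le2n\sigma G^2\le\chi/2$. On $(\tau_{i-1},\tau_0)$, the slope of $c(x,\cdot)$ is at least $p(D+s+1)^{p-1}\ge(1+\chi)k$. On $(\tau_n,\tau_i)$, it is at most $p(D+s-1)^{p-1}\le(1-\chi)k$. Thus $\Phi$ grows at rate at least $k\chi/2$ as $t$ moves away from $[\tau_i,\tau_{i-1}]$.

*Case 3: $t>\tau_0$.* The slope of $c(x,\cdot)$ is $px^{p-1}\ge pA^{p-1}\ge2G^2k$. By (B.3), $\Phi(t)-\Phi(\tau_0)\ge G^2k(t-\tau_0)$.

*Case 4: $t<\tau_n$.* The slope of $c(x,\cdot)$ is at most $pn^{p-1}\le k/(2G^2)$. By (B.3), $\Phi(t)-\Phi(\tau_n)\ge k(\tau_n-t)/(2G^2)$.

All these rates are at least $\mu$, which proves (B.5). □

We record three consequences. First, put $K(s)=\int_0^sk$. For $\xi\in[0,1]^n$, let $S^\xi$ equal $\tau_{i-1}$ at the points $e_i+s\in E_i$ with $K(s)<K(1)\xi_i$, and let it equal $S_0$ elsewhere. Then
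$$C(S^\xi)=C(S_0)+\sigma K(1)\sum_iw_i\xi_i . \tag{B.6}$$

Second, the stop-loss contract has marginal retention $a_d=\mathbb 1_{[0,d)}$. If $\epsilon\ge C(S_0)$, then $S_0$ is a worst case for it, and
$$J(a_d)=\bar V:=\int h\wedge1\,dx .$$

Third, a random scenario that equals 1 on $[0,d)$ gives, for every $a$,
$$J(a)\ge\bar V+\int_0^d(1-a)(h-1)\,dx+\int_d^Ma\,(y_{\mathbf S}-h)\,dx . \tag{B.7}$$

### Proof of Theorem 3.2

A common increasing affine map preserves joint mixability, so assume that each $F_i$ is supported in $[1/2,1]$. Let $m_i$ be its mean. Take $w_i=1$ and
$$h(e_i+s)=g(\tau_i)+\gamma_i\sigma\Big(1-F_i\big(K(s)/K(1)\big)\Big),\qquad 0\le s<1,$$
with $h=g(S_0)$ at any other point of $[d,M)$. This function is decreasing and right-continuous. Put $\epsilon=C(S_0)+\sigma K(1)\sum_im_i$. The substitution $u=K(s)/K(1)$ gives
$$\int\lambda\,\big(h\wedge1-g(S_0)\big)\,dx=\epsilon-C(S_0). \tag{B.8}$$
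For a random vector $\xi\in[0,1]^n$,
$$\mathbb E\,g(S^\xi(e_i+s))=g(\tau_i)+\gamma_i\sigma\,\mathbb P\big(\xi_i>K(s)/K(1)\big).$$
This equals $h$ almost everywhere on $E_i$ if and only if $\xi_i\sim F_i$.

Suppose that $\xi$ is a joint mix. Its sum equals $\sum_im_i$, so $C(S^\xi)=\epsilon$ by (B.6). Thus $S^\xi$ is a random scenario whose mean distorted survival function is $h\wedge1$. By (B.7), $a_d$ is optimal, and $S^\xi$ maximizes (3.1).

Conversely, suppose that $a_d$ is optimal, so that $V=\bar V$. Let $\mathbf S\ge S_{\mathbb B}$ be any maximizer of (3.1). Since $y_{\mathbf S}\le1$, we must have $y_{\mathbf S}\ge h\wedge1$ almost everywhere. Taking expectations in (B.4) and using (B.8) gives
$$\epsilon\ge\mathbb E\,C(\mathbf S)\ge\epsilon+\int\lambda\,(y_{\mathbf S}-h\wedge1)\,dx+\mu\,\mathbb E\,\Xi(\mathbf S).$$
The last two terms are non-negative, so both vanish. Hence $y_{\mathbf S}=h$ almost everywhere on the layers, and $\Xi(\mathbf S)=0$ almost surely. Since $C(\mathbf S)\le\epsilon$, also $C(\mathbf S)=\epsilon$ almost surely.

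A survival function with $\Xi(S)=0$ equals $S^\xi$ for a unique $\xi\in[0,1]^n$, given by the continuous formula
$$\xi_i=\frac1{\sigma K(1)}\int_0^1k(s)\big(S(e_i+s)-\tau_i\big)\,ds.$$
Thus $\mathbf S=S^\xi$ for a random vector with $\xi_i\sim F_i$. By (B.6), its sum is constant. This proves the equivalence and the one-to-one correspondence. □

### Proof of Theorem 3.3

**Step 1. A partition problem with a known near-solution.** It is NP-complete to decide whether positive integers $u_1,\dots,u_m$ have a signed sum equal to zero (Karp, 1972). Put $U=\sum_ju_j$ and
$$u'=(4u_1,\dots,4u_m,\,2U+1,\,2U+1).$$
In a vanishing signed sum of $u'$, the last two entries have opposite signs, as one sees modulo 4. Thus $u'$ has a vanishing signed sum exactly when $u$ does. In addition, $u'$ has the signed sum $2(2U+1)-4U=2$.

Let $W=8U+3$ and $n=2m+4$. Let $v_1,\dots,v_n\in[W,2W]$ consist of the numbers $W+u'_j$ and $m+2$ copies of $W$. Every signed sum of $u'$ is a signed sum of $v$. Conversely, since $\sum_ju'_j<W$, a vanishing signed sum of $v$ induces one of $u'$. So it is NP-hard to decide whether $v$ splits into two parts of equal sum. Moreover, there is a set $\mathcal N$ with
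$$\sum_{i\in\mathcal N}v_i-\sum_{i\notin\mathcal N}v_i=2 .$$

**Step 2. The instance.** Use the construction with $w_i=v_i/W$. Let $\bar y=(g(\tau_i)+g(\tau_{i-1}))/2$ on $E_i$, and $\bar y=g(S_0)$ elsewhere. Put
$$\zeta=\frac{\sigma^2}{32G^3\Gamma^2W}.$$
On each interval of $[d,M)$ where $\bar y$ is constant, choose a positive rational value of $h$ with
$$\bar y-\zeta/n\le h<\bar y .$$
Distinct values of $\bar y$ on $[d,M)$ differ by at least $\sigma/(2G)>\zeta/n$, so $h$ is decreasing. Set $\epsilon=C(S_0)+\frac12\sigma K(1)\sum_iw_i$. Then
$$\int\lambda\,(\bar y-g(S_0))\,dx=\epsilon-C(S_0). \tag{B.9}$$
All atoms of $\mathbb B$ are integers. Since $p$ is an integer and $g$ is efficiently computable, the data and $\bar V$ are rational and can be computed in polynomial time.

**Step 3. An equal split gives case (a).** Let $\xi\in\{0,1\}^n$ indicate one part of the split. By (B.6), both $S^\xi$ and $S^{1-\xi}$ cost $\epsilon$. Choosing each with probability $1/2$ gives $y_{\mathbf S}=\bar y>h$ on $[d,M)$. By (B.7), $J(a)>\bar V$ unless $a=a_d$ almost everywhere. Thus (a) holds and $V=\bar V$.

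**Step 4. Without an equal split, $V\le\bar V-\zeta$.** Put $\beta=1/(2G\Gamma k_0)$ and $\omega=1/(2G^2\Gamma)$. Then $\beta\lambda=1$ on $[0,d)$, and $\omega\le\beta\lambda\le1/2$ on the layers. Define $a^\circ$ from $\beta\lambda$ by subtracting $\omega$ on the first half of every layer and adding $\omega$ on the second half. This is a marginal retention.

Take $S\in\mathcal S_\epsilon$ with $S\ge S_{\mathbb B}$. Let $\bar e_i$ be the midpoint of $E_i$, and put
$$\Theta=\sum_i\int_{E_i}\big|g(S(x))-g(S(\bar e_i))\big|\,dx .$$
On each layer, $g(S)$ is decreasing and $\bar y$ is constant. The terms $\mp\omega$ therefore contribute $-\omega\Theta$ to $\int a^\circ(g(S)-\bar y)\,dx$. By (B.4) and (B.9),
$$\begin{aligned}
L(a^\circ,S)-\bar V&\le\beta\int\lambda\,(g(S)-\bar y)\,dx-\omega\Theta+\zeta\\
&\le-\big\{\beta(\epsilon-C(S))+\beta\mu\,\Xi(S)+\omega\Theta\big\}+\zeta .
\end{aligned}\tag{B.10}$$

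To bound the expression in braces, we round $S$. On $E_i$, let $\bar S$ be $S$ truncated to $[\tau_i,\tau_{i-1}]$. Choose $\xi\in\{0,1\}^n$ so that, on $E_i$, the function $S^\xi$ equals an endpoint nearest to $\bar S(\bar e_i)$. For $x\in E_i$, the triangle inequality and (B.3) give
$$\begin{aligned}
|S(x)-S^\xi(x)|&\le|S(x)-\bar S(x)|+\operatorname{dist}_x(\bar S(x))+2|\bar S(x)-\bar S(\bar e_i)|\\
&\le\operatorname{dist}_x(S(x))+2G\,|g(S(x))-g(S(\bar e_i))| .
\end{aligned}$$
Hence $\|S-S^\xi\|_1\le\Xi(S)+2G\Theta$.

Every signed sum of $v$ is a non-zero integer. By (B.6) and the Lipschitz bound on $C$,
$$\frac{\sigma k_0}{2W}\le|C(S^\xi)-\epsilon|\le\epsilon-C(S)+\Gamma k_0\big(\Xi(S)+2G\Theta\big).$$
Multiplying by $\beta$ yields
$$\frac{\sigma}{4G\Gamma W}\le\beta(\epsilon-C(S))+\frac{\Xi(S)}{2G}+\Theta .$$
Since $\beta\mu=\omega\sigma/(4G)$ and $\omega,\sigma\le1$, the expression in braces in (B.10) is at least
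$$\frac{\omega\sigma}2\cdot\frac{\sigma}{4G\Gamma W}=2\zeta .$$
By Lemma 2.1, $V\le J(a^\circ)\le\bar V-\zeta$.

**Step 5. Without an equal split, case (b) holds.** Put $s=1/\sum_{i\in\mathcal N}v_i$, so that $s\le2/(nW)$. Consider two survival functions that equal $S_0$ off the layers and take the following values on $E_i$.

| | $i\in\mathcal N$ | $i\notin\mathcal N$ |
|---|---|---|
| First | $\tau_{i-1}-s\sigma w_i$ | $\tau_i$ |
| Second | $\tau_i+s\sigma w_i$ | $\tau_{i-1}$ |

Since $\sum_{i\in\mathcal N}v_i-1=\frac12\sum_iv_i$, Lemma B.1(2) shows that both cost exactly $\epsilon$. Choose each with probability $1/2$. Then $y_{\mathbf S}=\bar y$ except on the layers with $i\in\mathcal N$. On those layers, $g''\le G$ gives
$$\bar y-y_{\mathbf S}\le\tfrac12Gs(\sigma w_i)^2\le\frac{4G\sigma^2}{nW}.$$
Let $a$ be optimal. By Step 4 and (B.7),
$$\bar V-\zeta\ge J(a)\ge\bar V-\frac{4G\sigma^2}{nW}\int_d^Ma\,dx .$$
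Consequently
$$\int_d^Ma\,dx\ge\frac{n}{128G^4\Gamma^2}\ge c_*M,\qquad c_*:=\frac1{128G^4\Gamma^3}.$$
Also $a=1$ almost everywhere on $[0,d)$. Otherwise, raising it to 1 there would lower every $L(a,S)$ by at least $\int_0^d(1-a)(h-1)\,dx>0$. Therefore $I(M)\le M-d-c_*M$, which is (b).

An approximation of an optimal $I(M)$ to within $c_*M/3$ distinguishes the two cases. So does an approximation of $V$ to within $\zeta/3$, and $\log(1/\zeta)$ is polynomial in the input length. □

### Proof of Corollary 4.1

The equivalence follows from Theorem 3.2 and (4.1). Suppose that (4.1) holds and that some finite subset of the ball gives the same value $V$. By Theorem A.1 and compactness of the simplex, (3.1) then has a maximizer $\mathbf S$ with finitely many values. The same is true of $\mathbf S\vee S_{\mathbb B}$. The proof of Theorem 3.2 expresses uniform random variables $\xi_i$ as functions of this maximizer, which is impossible. □

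## C Results under the 1-Wasserstein distance

For $p=1$, the marginal transport cost does not depend on the distance travelled, so Cases 2–4 in the proof of Lemma B.1 are unavailable. We separate the layers by intervals of fixed length instead, and allow $\mathbb B\ne\mathbb Q$.

**Theorem C.1.** *Let $p=1$ and $\theta\ge0$. Let $g$ be right-continuous, and twice continuously differentiable with $g''>0$ on some non-empty open interval. Then the conclusions of Theorem 3.2 hold with $d=0$ and without the requirement $\mathbb B=\mathbb Q$. If $\theta$ is rational and $g$ is efficiently computable, the same is true of Theorem 3.3.*

This covers every continuous non-concave distortion that is twice continuously differentiable on $(0,1)$. For such a distortion, if it is efficiently computable, it is NP-hard even to decide whether full insurance is optimal.

*Proof.* Choose $T$ and $G$ satisfying (B.3). Put
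$$D=2G^2+1,\quad\Gamma=2D,\quad d=0,\quad M=(n+1)D,\quad e_i=iD,\quad\sigma=\frac{\varrho}{2n},\quad k\equiv k_0=1,$$
and $\tau_i=\tau_{i-1}-\sigma w_i$. Let $S_{\mathbb B}=S_0=\tau_i$ on $[iD,(i+1)D)$ for $0\le i\le n$. Given a decreasing right-continuous $h:[0,M)\to[0,g(\tau_0)]$, let $S_{\mathbb Q}=h/\kappa$. Define $E_i,\gamma_i,\lambda,\mu$ and $\Xi$ as before.

The proofs of Theorems 3.2 and 3.3 use the construction only through (B.3) and Lemma B.1. Here $C(S)=\int(S-S_0)_+\,dx$, which gives parts 1 and 2 of the lemma.

For part 3, let $S\ge S_0$, $x\in E_i$ and $t=S(x)$. Then
$$t-\tau_i-\lambda(x)\big(g(t)-g(\tau_i)\big)\ge\mu\operatorname{dist}_x(t)-G^2(t-\tau_{i-1})_+ . \tag{C.1}$$
For $t\le\tau_{i-1}$, this is Case 1 of Lemma B.1. For $t>\tau_{i-1}$, the left side is at least $(1-G^2)(t-\tau_{i-1})$ by (B.3), and $\mu\le1$.

The interval $O_i=[(i-1)D+1,iD)$ has length $2G^2$ and precedes $E_i$. On it, $S_0=\tau_{i-1}$. Since $S$ is decreasing and $S\ge S_0$,
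$$G^2\int_{E_i}(S-\tau_{i-1})_+\,dx\le\frac12\int_{O_i}(S-S_0)\,dx .$$
The intervals $O_i$ are disjoint from each other and from the layers. Half of the cost incurred off the layers therefore absorbs the last term of (C.1). The other half bounds $\mu$ times the part of $\Xi(S)$ off the layers, because $\mu\le1/2$. Integrating (C.1) now gives (B.4). □
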